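# Implicit augmented Lagrangian beyond first-order stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safeguarded implicit augmented Lagrangian method for minimizing $f+g\circ c$, where $f$ and $c$ have locally Lipschitz derivatives and $g$ is any prox-bounded lower semicontinuous function. Under attentive convergence, its accumulation points are known to be asymptotically KKT-stationary, which leaves room for saddles and maximizers. We keep the outer scheme and its first-order oracles and change only the subsolver. With probability one, every feasible accumulation point is then a limit of local minimizers of vanishing perturbations of the problem. For $C^2$ data this gives a second-order asymptotic KKT condition, under attentive convergence in general and without it for sparsity, rank and step penalties. No constraint qualification, weak convexity, definability or genericity of the problem is assumed. The main tool is a randomized stopping test that uses $n+1$ gradient evaluations and remains reliable although the augmented Lagrangian need not be differentiable.

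**AMS subject classifications.** 65K10, 90C26, 49J52.

## 1 Introduction

We consider generalized programs

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \varphi(x):=f(x)+g(c(x)),\tag{P}
$$

in which $g$ may be nonconvex, discontinuous and extended-real-valued. De Marchi [11] proposed an *implicit* augmented Lagrangian (AL) method for (P), where the slack variable is eliminated through the proximal mapping of $g$. His main result [11, Theorem 3.6] states that an accumulation point $x^*$ is asymptotically KKT-stationary (AKKT) if $\varphi(x^k)\to\varphi(x^*)<\infty$ along the corresponding subsequence.

This conclusion is of first order and does not separate minimizers from maximizers. We show that the same outer method can deliver a second-order conclusion. The following conditions are in force throughout.

> **Assumption 1.**
> (i) $f\colon\mathbb R^n\to\mathbb R$ and $c\colon\mathbb R^n\to\mathbb R^m$ have locally Lipschitz derivatives.
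> (ii) $g\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous (lsc) and prox-bounded with threshold $\gamma_g$.

The class of functions $g$ is that of [11], where the derivatives of $f$ and $c$ are only required to be continuous. The oracles are also those of [11]:

- values of $f$, $\nabla f$ and $c$, and products $c'(x)^\top y$;
- one point $z\in\operatorname{prox}_{\mu g}(w)$, together with $g(z)$.

**Outline.** Section 2 introduces the optimality concepts. Section 3 analyses the outer method and states the main result, Theorem 3.5. The subsolver is treated in Section 4. Section 5 gives two examples, and Section 6 lists what remains open.

### 1.1 Related Work

An explicit counterpart of [11] is studied in [12], where an example shows that attentive convergence cannot simply be omitted. Whether it is needed for the implicit method is raised as a question in [11]. The follow-up [13] complements the global analysis and obtains local rates, with second-order conditions as hypotheses on the limit. Recent work treats elastic safeguards [5], a Polyak–Łojasiewicz constraint qualification [21], and B-stationarity under complementarity or cardinality constraints [6]. These global guarantees are of first order.

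Second-order sequential conditions, with AL or penalty methods that attain them, are available for nonlinear [2], second-order cone [18] and semidefinite programs [24]. There $g$ is the indicator of a specific convex cone, and the methods use second derivatives. For nonlinear programs there is also a stronger condition over a critical cone [25], which we do not obtain.

Saddle avoidance by nonsmooth first-order methods is proved in [4, 9, 10, 27]. These results rely on an active manifold, whose existence is ensured for generic definable problems. For functions with Lipschitz gradient, [19, 23] compute points at which an averaged Hessian is almost positive semidefinite. The implicit AL function need not have active manifolds or a Lipschitz gradient. We know of no second-order guarantee for a local method that covers (P) under Assumption 1.

### 1.2 Approach and Contributions

- We prove that, almost surely, every feasible accumulation point is a limit of local minimizers of perturbed problems. Under the attentiveness hypothesis of [11], AKKT is strengthened to *asymptotic minimality*, which for $C^2$ data is equivalent to a second-order AKKT condition.
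- We remove that hypothesis for a class of functions $g$ containing all separable combinations of closed constraints, continuous penalties, $\ell_0$ terms, step losses and ranks.
- We give a subsolver that terminates almost surely and whose stopping test has summable error probabilities. It needs no problem constants.

Several ingredients are borrowed. Proposition 2.3 uses the subjet technique of [8, 20]. Combining Minty's parametrization with null sets is an idea of [15]. Random tilts appear in [9], escape through noise in [26], and linesearch for semiconcave functions in [3]. Our regularizing term is a smooth version of Ekeland's [16]. The analysis of the test combines Lasry–Lions regularization [22], a contact set estimate as in Jensen's lemma [8], and a square function bound in the style of Dorronsoro [14].

## 2 Notation and Fundamentals

### 2.1 Preliminaries

We follow [28]. The closed ball is $\mathbb B_r(x)$, with $\mathbb B_r:=\mathbb B_r(0)$, and $b_1,\dots,b_n$ is the canonical basis. We write $\partial g$ for the limiting subdifferential and $g^\mu$ for the Moreau envelope. Attentive convergence $z^k\xrightarrow{g}z$ means $z^k\to z$ and $g(z^k)\to g(z)<\infty$. Local minimizers are understood to have finite value.

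The *second-order subjet* $J^2g(z)$ consists of the pairs $(y,B)$, with $B$ symmetric, such that

$$g(z+d)\ge g(z)+\langle y,d\rangle+\tfrac12\langle Bd,d\rangle+o(\|d\|^2).$$

A function $h$ is *$L$-semiconcave* if $h-\frac L2\|\cdot\|^2$ is concave. We use four classical facts, in which $|DF|$ denotes the total variation measure of $F$.

**(F1)** [17, Sections 6.3–6.4] If $h$ is locally semiconcave, then $\nabla h$ has locally bounded variation. For almost every $\bar x$ there is a symmetric matrix $A$ with

$$h(\bar x+d)=h(\bar x)+\langle\nabla h(\bar x),d\rangle+\tfrac12\langle Ad,d\rangle+o(\|d\|^2),\qquad |D(\nabla h-A\,\cdot)|(\mathbb B_\rho(\bar x))=o(\rho^n).$$

We call $\bar x$ an *Alexandrov point* and $A$ the Hessian there.

**(F2)** [8, Lemma A.3] Let $\bar x$ be a strict local minimizer of a semiconcave $h$, and let $\delta>0$. The points of $\mathbb B_\delta(\bar x)$ that locally minimize $h-\langle v,\cdot\rangle$ for some $v\in\mathbb B_\delta$ form a set of positive measure.

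**(F3)** [17, Chapter 3] A Lipschitz map $F\colon\mathbb R^n\to\mathbb R^n$ is differentiable almost everywhere. It sends null sets and the set $\{\det F'=0\}$ to null sets. If $E$ is null, so is $F^{-1}(E)\cap\{\det F'\neq0\}$.

**(F4)** [1, Chapter 3] If $F$ has locally bounded variation and $\|d\|\le\rho$, then $\int_{\mathbb B_{2\rho}(\bar x)}\|F(x+d)-F(x)\|\,dx\le\|d\|\,|DF|(\mathbb B_{4\rho}(\bar x))$.

### 2.2 Stationarity Concepts

> **Definition 2.1 (AKKT and AKKT2).** A feasible point $x^*$ is *AKKT-stationary* if there are $x^k\to x^*$, $z^k\xrightarrow{g}c(x^*)$ and $y^k\in\partial g(z^k)$ with
> $$\nabla f(x^k)+c'(x^k)^\top y^k\to0.\tag{1}$$
> For $f,c\in C^2$, it is *AKKT2-stationary* if these sequences can be chosen together with matrices $B^k$ and positive $\delta_k\to0$ such that $(y^k,B^k)\in J^2g(z^k)$ and
> $$\nabla^2f(x^k)+\sum_iy_i^k\nabla^2c_i(x^k)+c'(x^k)^\top B^kc'(x^k)\succeq-\delta_kI.\tag{2}$$

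In nonlinear programming, $B^k$ is negative semidefinite on the coordinates inactive at $x^*$. Then (2) bounds the Hessian of the Lagrangian from below on the common kernel of the active constraint gradients at $x^k$, as in [2].

The next notion involves no derivatives. Put

$$\varphi_{u,v,\sigma}(x):=f(x)+g(c(x)-u)-\langle v,x\rangle+\tfrac\sigma2\|x\|^2 .$$

> **Definition 2.2 (Asymptotic minimality).** A feasible point $x^*$ is a *limit of perturbed minimizers* if there are $(u^k,v^k,\sigma_k)\to0$ and local minimizers $\tilde x^k$ of $\varphi_{u^k,v^k,\sigma_k}$ with $\tilde x^k\to x^*$. It is *asymptotically minimal* if one can also arrange $g(c(\tilde x^k)-u^k)\to g(c(x^*))$.

Constant sequences show that every local minimizer of (P) is asymptotically minimal.

> **Proposition 2.3.** Asymptotically minimal points are AKKT-stationary. If $f,c\in C^2$, asymptotic minimality is equivalent to AKKT2-stationarity.

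*Proof.* For the forward implications it suffices to treat a local minimizer $x^*$. The general case follows by applying this to each $\varphi_{u^k,v^k,\sigma_k}$ and taking a diagonal sequence.

Let $x^*$ minimize $\varphi$ on $\mathbb B_\delta(x^*)$. Let $\tilde g$ equal $g$ on $\mathbb B_1(c(x^*))$ and $\infty$ elsewhere. For $\lambda>0$, let $(x_\lambda,w_\lambda)$ minimize

$$\Psi(x,w):=f(x)+\|x-x^*\|^4+\tilde g^\lambda(w)+\tfrac1{2\lambda}\|c(x)-w\|^2$$

over $\mathbb B_\delta(x^*)\times\mathbb R^m$. For any $z_\lambda\in\operatorname{prox}_{\lambda\tilde g}(w_\lambda)$, comparison with $(x^*,c(x^*))$ gives

$$f(x_\lambda)+\|x_\lambda-x^*\|^4+g(z_\lambda)+\tfrac1{2\lambda}\big(\|z_\lambda-w_\lambda\|^2+\|c(x_\lambda)-w_\lambda\|^2\big)\le\varphi(x^*).$$

Hence $c(x_\lambda)-z_\lambda\to0$ as $\lambda\downarrow0$, and every cluster point $\hat x$ of $x_\lambda$ satisfies $\varphi(\hat x)+\|\hat x-x^*\|^4\le\varphi(x^*)$. It follows that $x_\lambda\to x^*$ and $z_\lambda\xrightarrow{g}c(x^*)$, whatever the choices made. For small $\lambda$ both ball constraints are inactive. Fermat's rule in $(x,w,z)$ then yields (1) with multipliers $(c(x_\lambda)-w_\lambda)/\lambda\in\partial g(z_\lambda)$.

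Now let $f,c\in C^2$ and fix a small $\lambda$. Apply (F1) and (F2) to the locally semiconcave function $\Psi+\|\cdot-(x_\lambda,w_\lambda)\|^4$. We obtain points $(x,w)\to(x_\lambda,w_\lambda)$ at which $\Psi$ has a second-order expansion, with gradient $o(1)$ and Hessian $\succeq-o(1)I$. In particular, $\tilde g^\lambda$ has a gradient $y$ and a Hessian $B$ at $w$. For $z\in\operatorname{prox}_{\lambda\tilde g}(w)$ and all $d$,

$$\tilde g(z+d)-\tilde g(z)\ge\tilde g^\lambda(w+d)-\tilde g^\lambda(w).$$

By continuity of $\tilde g^\lambda$, a subsequence of the points $z$ converges attentively to some $z_\lambda\in\operatorname{prox}_{\lambda\tilde g}(w_\lambda)$. Thus eventually $(y,B)\in J^2g(z)$.

Since $\nabla_w\Psi\to0$, we have $y-(c(x)-w)/\lambda\to0$. So the residual in (1) is at most $4\|x_\lambda-x^*\|^3+o(1)$. Evaluating the Hessian of $\Psi$ on the vectors $(d,c'(x)d)$ bounds the matrix in (2) below by $-(12\|x_\lambda-x^*\|^2+o(1))I$. A diagonal choice as $\lambda\downarrow0$ gives AKKT2.

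Conversely, take AKKT2 sequences, let $\eta^k$ be the vector in (1), and put $u^k:=c(x^k)-z^k$. The subjet inequality and Taylor's formula give, for $x$ near $x^k$,

$$f(x)+g(c(x)-u^k)\ge f(x^k)+g(z^k)+\langle\eta^k,x-x^k\rangle-\delta_k\|x-x^k\|^2.$$

Definition 2.2 therefore holds with $\tilde x^k=x^k$, $\sigma_k=2\delta_k$ and $v^k=\eta^k+\sigma_kx^k$. ∎

The following property of $g$ will serve as a substitute for attentive convergence.

> **Definition 2.4 (Truncatability).** The function $g$ is *truncatable* at $\bar z\in\operatorname{dom}g$ if, for each sequence $z^k\to\bar z$ in $\operatorname{dom}g$, there are $\hat z^k\xrightarrow{g}\bar z$ such that, for all large $k$,
> $$g(z^k+d)-g(z^k)\le g(\hat z^k+d)-g(\hat z^k)\tag{3}$$
> for all $d$ in a neighborhood of $0$, which may depend on $k$.

> **Lemma 2.5.** The following functions are truncatable at every point of their domain:
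> (i) functions continuous relative to their domain;
> (ii) the functions $\mathbf 1_{t\ne0}$ and $\mathbf 1_{t>0}$ on $\mathbb R$;
> (iii) the matrix rank;
> (iv) block-separable sums of positive multiples of these.

*Proof.* For (i), take $\hat z^k=z^k$. For (ii), only $\bar z=0$ matters, and we take $\hat z^k=0$. If $z^k=0$, then (3) is an equality. Otherwise its left side vanishes for small $d$, and its right side is nonnegative.

For (iii), let $r=\operatorname{rank}\bar z$ and let $\hat z^k$ be the singular value decomposition of $z^k$ truncated after $r$ terms. Then $\hat z^k\to\bar z$. For large $k$, $\operatorname{rank}\hat z^k=r$ and $\operatorname{rank}(z^k-\hat z^k)=\operatorname{rank}z^k-r$, so subadditivity of the rank gives (3). For (iv), add the blockwise inequalities. ∎

## 3 Augmented Lagrangian Method

### 3.1 Implicit Augmented Lagrangian

Fix $\mu_0\in(0,\gamma_g)$ and a nonempty bounded set $Y\subset\mathbb R^m$. For $\mu\in(0,\mu_0]$ and $\hat y\in Y$, define as in [11]

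$$\mathcal L^S_\mu(x,z,\hat y):=f(x)+g(z)+\langle\hat y,c(x)-z\rangle+\tfrac1{2\mu}\|c(x)-z\|^2,\qquad \mathcal L_\mu(x,\hat y):=\min_z\mathcal L^S_\mu(x,z,\hat y).$$

The minimum is attained on $\mathbf O_\mu(x,\hat y):=\operatorname{prox}_{\mu g}(c(x)+\mu\hat y)$. Let $z(x)$ be the element returned by the oracle, which we take to be a Borel function of $(x,\mu,\hat y)$. When $\mu$ and $\hat y$ are fixed, we write

$$p(x):=\mathcal L_\mu(x,\hat y),\qquad G(x):=\nabla_x\mathcal L^S_\mu(x,z(x),\hat y).$$

> **Assumption 2.** For all $\mu\in(0,\mu_0]$ and $\hat y\in Y$, the function $p$ is bounded below.

This is also required by the subsolver of [11]. It holds, for instance, if $f$ and $g$ are bounded below.

> **Lemma 3.1.** For each $R>0$ there is $C_R\ge1$ such that, for all $\mu\in(0,\mu_0]$, $\hat y\in Y$ and $x,x'\in\mathbb B_R$, we have $\mathbf O_\mu(x,\hat y)\subset\mathbb B_{C_R}$, $\|G(x)\|\le C_R/\mu$, and
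> $$p(x')\le p(x)+\langle G(x),x'-x\rangle+\tfrac{C_R}{2\mu}\|x'-x\|^2.\tag{4}$$

*Proof.* Choose $z_0\in\operatorname{dom}g$, $\gamma\in(\mu_0,\gamma_g)$ and $b\ge0$ with $g\ge-b-\|\cdot\|^2/(2\gamma)$. Each $z\in\operatorname{prox}_{\mu g}(w)$ satisfies

$$\|z-w\|^2\le\|z_0-w\|^2+2\mu_0(|g(z_0)|+b)+(\mu_0/\gamma)\|z\|^2 .$$

So $z$ stays bounded when $w$ does, uniformly in $\mu$. For such $z$, the gradient of $\mathcal L^S_\mu(\cdot,z,\hat y)$ is bounded and Lipschitz on $\mathbb B_R$, with constants $O(1/\mu)$. For $z=z(x)$ this function majorizes $p$ and agrees with it at $x$, which gives (4). ∎

In particular, $p$ is locally Lipschitz and locally semiconcave, and $G=\nabla p$ wherever $p$ is differentiable.

> **Definition 3.2 ($\Upsilon$-minimality).** Let $\varepsilon>0$, $z\in\mathbf O_\mu(x,\hat y)$ and $\eta:=\nabla_x\mathcal L^S_\mu(x,z,\hat y)$. As in [11], the pair $(x,z)$ is *$\varepsilon$-$\Upsilon$-stationary* if $\|\eta\|\le\varepsilon$. We call it *$\varepsilon$-$\Upsilon$-minimal* if, in addition, there is $s\in(0,\varepsilon]$ with
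> $$p(x+se)\ge p(x)+s\langle\eta,e\rangle-\tfrac32\varepsilon s^2\quad\text{for all unit vectors }e.\tag{5}$$

Condition (5) concerns a single sphere, whose radius may be arbitrarily small. This is what makes it testable.

### 3.2 Algorithm

The outer method is [11, Algorithm 3.1], with positive inner tolerances and no outer stopping test.

> **Algorithm 3.1 (Safeguarded implicit AL method).** Fix $\theta,\kappa\in(0,1)$. For $k=0,1,\dots$:
> 1. Choose $\hat y^k\in Y$ and $\varepsilon_k>0$.
> 2. Find an $\varepsilon_k$-$\Upsilon$-stationary pair $(x^k,z^k)$ for $\mathcal L_{\mu_k}(\cdot,\hat y^k)$.
> 3. Put $y^k:=\hat y^k+(c(x^k)-z^k)/\mu_k$ and $V^k:=\|c(x^k)-z^k\|$.
> 4. Put $\mu_{k+1}:=\mu_k$ if $k=0$ or $V^k\le\theta V^{k-1}$, and $\mu_{k+1}:=\kappa\mu_k$ otherwise.

When Step 2 is randomized, $\hat y^k$, $\varepsilon_k$ and the starting point of the subsolver may be any measurable functions of the past. Warm starts and the usual projection of $y^{k-1}$ onto $Y$ are covered.

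### 3.3 Convergence Analysis

> **Lemma 3.3.** Let Algorithm 3.1 generate a subsequence $x^k\to_Kx^*$.
> (i) If $x^*$ is feasible, then $z^k\to_Kc(x^*)$.
> (ii) If $x^k\xrightarrow{\varphi}_Kx^*$, or if $\inf_k\mu_k>0$, then $x^*$ is feasible and $z^k\xrightarrow{g}_Kc(x^*)$.

*Proof.* With $w^k:=c(x^k)+\mu_k\hat y^k$, we have for all $z$

$$g(z^k)+\tfrac1{2\mu_k}\|z^k-w^k\|^2\le g(z)+\tfrac1{2\mu_k}\|z-w^k\|^2.\tag{6}$$

By Lemma 3.1, $z^k$ is bounded on $K$, so $g(z^k)$ is bounded below on $K$.

If $\inf_k\mu_k>0$, Step 4 forces $V^k\to0$, so $z^k\to_Kc(x^*)$. A fixed $z\in\operatorname{dom}g$ in (6) bounds $g(z^k)$ above on $K$, so $x^*$ is feasible. Then $z=c(x^*)$ gives $\limsup_Kg(z^k)\le g(c(x^*))$.

If $\mu_k\to0$ and $x^*$ is feasible, then $w^k\to_Kc(x^*)$. Taking $z=c(x^*)$ in (6) and multiplying by $\mu_k$ proves (i). Taking $z=c(x^k)$ gives $g(z^k)\le g(c(x^k))+\|\hat y^k\|V^k$, so $\varphi$-attentive convergence also implies $\limsup_Kg(z^k)\le g(c(x^*))$.

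In both cases lower semicontinuity completes (ii). ∎

> **Proposition 3.4.** Let Algorithm 3.1 run with $\varepsilon_k\to0$, and let $x^k\to_Kx^*$ with $x^*$ feasible. Suppose $(x^k,z^k)$ is $\varepsilon_k$-$\Upsilon$-minimal for all large $k\in K$. Then $x^*$ is a limit of perturbed minimizers. It is asymptotically minimal if $z^k\xrightarrow{g}_Kc(x^*)$ or if $g$ is truncatable at $c(x^*)$.

*Proof.* All limits are along $K$. Let $\eta^k$ and $s_k$ be as in Definition 3.2. Put $u^k:=c(x^k)-z^k$, which tends to $0$ by Lemma 3.3. Inserting $z=c(x)-u^k$ in the minimum that defines $\mathcal L_{\mu_k}(x,\hat y^k)$ gives

$$\mathcal L_{\mu_k}(x,\hat y^k)-\mathcal L_{\mu_k}(x^k,\hat y^k)\le f(x)+g(c(x)-u^k)-f(x^k)-g(z^k),$$

because the multiplier and penalty terms cancel. Consider the lsc function

$$\Delta_k(x):=f(x)+g(c(x)-u^k)-f(x^k)-g(z^k)-\langle\eta^k,x-x^k\rangle+2\varepsilon_k\|x-x^k\|^2 .$$

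It vanishes at $x^k$. By (5), it is at least $\varepsilon_ks_k^2/2>0$ on the boundary of $\mathbb B_{s_k}(x^k)$. Its minimum over this ball is therefore attained at an interior point $\tilde x^k$, with $\Delta_k(\tilde x^k)\le0$.

Up to a constant, $\Delta_k$ equals $\varphi_{u^k,v^k,\sigma_k}$ with $\sigma_k:=4\varepsilon_k\to0$ and $v^k:=\eta^k+\sigma_kx^k\to0$. Since $s_k\le\varepsilon_k$, we have $\tilde x^k\to x^*$. This proves the first claim.

Put $\tilde z^k:=c(\tilde x^k)-u^k\in\operatorname{dom}g$, so that $\tilde z^k\to c(x^*)$. From $\Delta_k(\tilde x^k)\le0$ we get $g(\tilde z^k)\le g(z^k)+o(1)$. Attentive convergence therefore passes from $z^k$ to $\tilde z^k$.

If instead $g$ is truncatable, let $\hat z^k$ correspond to $\tilde z^k$ in Definition 2.4, and put $\hat u^k:=c(\tilde x^k)-\hat z^k\to0$. For $x$ near $\tilde x^k$, inequality (3) with $d=c(x)-c(\tilde x^k)$ gives

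$$\varphi_{\hat u^k,v^k,\sigma_k}(x)-\varphi_{\hat u^k,v^k,\sigma_k}(\tilde x^k)\ge\Delta_k(x)-\Delta_k(\tilde x^k)\ge0 .$$

So Definition 2.2 holds with the shifts $\hat u^k$. ∎

> **Theorem 3.5.** Let Assumptions 1 and 2 hold. Run Algorithm 3.1 with $\varepsilon_k\to0$, using Algorithm 4.1 below at Step 2. With probability one, every subproblem is completed in finitely many oracle calls, and the following holds for every subsequence $x^k\to_Kx^*$ with $x^*$ feasible.
>
> (i) The point $x^*$ is a limit of perturbed minimizers.
>
> (ii) The point $x^*$ is asymptotically minimal if either
> - (a) $z^k\xrightarrow{g}_Kc(x^*)$, which holds in particular if $x^k\xrightarrow{\varphi}_Kx^*$ or $\inf_k\mu_k>0$; or
> - (b) $g$ is truncatable at $c(x^*)$.
>
> In both cases $x^*$ is AKKT-stationary, and it is AKKT2-stationary if $f,c\in C^2$.

*Proof.* Theorem 4.4 below provides one event of probability one on which every subproblem terminates and, along every bounded subsequence, the pairs are eventually $\varepsilon_k$-$\Upsilon$-minimal. On this event, apply Proposition 3.4, Lemma 3.3 and Proposition 2.3. ∎

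Under a reduction in the spirit of [7], part (i) alone gives pointwise conditions, with no attentiveness.

> **Corollary 3.6.** In the setting of Theorem 3.5, let $f,c\in C^2$. Almost surely, the following holds at every feasible accumulation point $x^*$. Suppose that $g=g_1+g_0\circ\Theta$ near $c(x^*)$, with $g_1,\Theta\in C^2$ and $g_0$ arbitrary. Put $F:=f+g_1\circ c$ and $C:=\Theta\circ c$, and suppose that $C'(x^*)$ is surjective. Then there is $\nu$ with
> $$\nabla F(x^*)+C'(x^*)^\top\nu=0,\qquad\nabla^2\big(F+\langle\nu,C\rangle\big)(x^*)\succeq0\ \text{ on }\ker C'(x^*).$$
> If this restricted form is nonsingular and $\liminf_{0\neq\zeta\to0}g_0(C(x^*)+\zeta)>g_0(C(x^*))$, then $x^*$ is a strict local minimizer of (P).

*Proof.* Take sequences as in Definition 2.2 and put $C_k:=\Theta(c(\cdot)-u^k)$. The term $g_0\circ C_k$ is constant on $\{C_k=C_k(\tilde x^k)\}$. Hence $\tilde x^k$ locally minimizes $f+g_1(c(\cdot)-u^k)-\langle v^k,\cdot\rangle+\frac{\sigma_k}2\|\cdot\|^2$ on this set. For large $k$ the matrix $C_k'(\tilde x^k)$ is surjective, so the classical first- and second-order necessary conditions hold. By surjectivity in the limit, the multipliers and the projectors onto $\ker C'_k(\tilde x^k)$ converge, and the conditions pass to $x^*$.

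Under the additional hypotheses, the restricted form is positive definite, so $x^*$ is a strict local minimizer on $\{C=C(x^*)\}$. Nearby points outside this set have larger cost because $g_0$ jumps. ∎

The reduction and the jump condition hold for equality constraints, $\ell_0$ terms and ranks. For $\ell_0$, $\Theta$ selects the coordinates that vanish at $c(x^*)$. For the rank, $\Theta$ is the Schur complement of a maximal block that is invertible at $c(x^*)$.

## 4 Inner Problem and Solver

Assumption 2 holds throughout this section.

### 4.1 A Perturbed Descent Method with an Oracle

Given $\mu$, $\hat y$, a tolerance $\varepsilon>0$, a starting point $x^0$ and a tilt $v\in\mathbb B_{\varepsilon/8}$, define

$$r(x):=\tfrac\varepsilon4\sqrt{1+\|x-x^0\|^2},\qquad\psi:=p+r-\langle v,\cdot\rangle,\qquad a:=G+\nabla r-v .$$

Note that $\|\nabla r\|\le\varepsilon/4$ and $0\preceq\nabla^2r\preceq\frac\varepsilon4I$. Each draw below is uniform and uses fresh randomness.

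> **Algorithm 4.1 (Perturbed descent with a random-scale test).** The data are $x^0,\mu,\hat y,\varepsilon$, the outer index $k$, and $\alpha,\beta\in(0,1)$. Draw $v\in\mathbb B_{\varepsilon/8}$. For $j=0,1,\dots$:
> 1. Put $t:=k+j+\lceil1/\mu+1/\varepsilon\rceil$. Draw $\hat x\in\mathbb B_{1/t}(x^j)$ and $\ell\in\{1,\dots,t^{6n+15}\}$. Put $s:=2^{-\ell}/t$.
> 2. Let $H$ have columns $(G(\hat x+sb_i)-G(\hat x))/s$. If $\|G(\hat x)\|\le\varepsilon$ and $\frac12(H+H^\top)\succeq-\varepsilon I$, **return** $(\hat x,z(\hat x))$.
> 3. Put $a^j:=a(x^j)$, draw $\xi^j\in\mathbb B_{1/2}$, and put $d^j:=-a^j+\|a^j\|\xi^j$.
> 4. Put $x^{j+1}:=x^j+\gamma_jd^j$, with the largest $\gamma_j\in\{1,\beta,\beta^2,\dots\}$ such that $\psi(x^{j+1})\le\psi(x^j)+\alpha\gamma_j\langle a^j,d^j\rangle$.

Any returned pair is $\varepsilon$-$\Upsilon$-stationary, so it is admissible in Algorithm 3.1. Steps 3 and 4 form a gradient-related Armijo method of the type used in [11]. The samples of Step 1 serve only the stopping test and do not influence the iterates $x^j$.

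### 4.2 Convergence Analysis

> **Lemma 4.1.** Run Algorithm 4.1 without Steps 1 and 2. Every linesearch is finite. For almost every $v$, almost surely, $x^j$ converges R-linearly to an Alexandrov point $\bar x$ of $p$. Moreover, $a(x)\to0$ as $x\to\bar x$, and the Hessian of $\psi$ at $\bar x$ is positive definite.

*Proof.* **Descent.** If $\psi(x)\le\psi(x^0)$, then $\|x-x^0\|\le2+8(p(x^0)-\inf p)/\varepsilon$. By Lemma 3.1, all iterates and trial points lie in a ball $\mathbb B_{R-1}$ that does not depend on the draws. Put $L:=C_R/\mu+\varepsilon$. By (4),

$$\psi(x')\le\psi(x)+\langle a(x),x'-x\rangle+\tfrac L2\|x'-x\|^2\qquad(x,x'\in\mathbb B_R).\tag{7}$$

We have $\langle a^j,d^j\rangle\le-\frac12\|a^j\|^2$ and $\|d^j\|\le\frac32\|a^j\|$. Hence $\gamma_j\ge\underline\gamma:=\min\{1,4\beta(1-\alpha)/(9L)\}$, and

$$\psi(x^{j+1})\le\psi(x^j)-c_1\|a^j\|^2,\qquad c_1:=\alpha\underline\gamma/2.\tag{8}$$

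Thus $a^j\to0$ and $x^{j+1}-x^j\to0$.

**Parametrization.** Let $U:=\frac L2\|\cdot\|^2-p-r$ on $\mathbb B_R$ and $U:=\infty$ elsewhere. By (7), $U$ is convex and $Lx-v-a(x)\in\partial U(x)$ on $\mathbb B_R$. Put $\lambda:=L+1$, $X:=\operatorname{prox}_U$ and $\Gamma:=\lambda X-\mathrm{Id}$. Both maps are Lipschitz and independent of $v$. For $x\in\mathbb B_R$, the point $w(x):=\lambda x-v-a(x)$ satisfies

$$X(w(x))=x,\qquad\Gamma(w(x))=v+a(x).$$

By (F1) and (F3), almost every $v$ has the following properties at every $\bar w\in\Gamma^{-1}(v)$:

- $S:=X'(\bar w)$ exists and $D:=\lambda S-I$ is nonsingular;
- if $S$ is nonsingular, then $X(\bar w)$ is an Alexandrov point of $p$.

Fix such a $v$ with $v\ne G(x^0)$, so that $a^0\ne0$. Since $X$ is the nonexpansive gradient of a convex function, $S$ is symmetric and $0\preceq S\preceq I$. The set $\Gamma^{-1}(v)$ is compact because $X$ is bounded, and its points are isolated. So it is finite.

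**Linear convergence.** The sequence $w^j:=w(x^j)$ is bounded, has vanishing increments, and clusters only in $\Gamma^{-1}(v)$. It therefore converges to some $\bar w\in\Gamma^{-1}(v)$, and $x^j\to\bar x:=X(\bar w)$. Expanding $X$ and $\Gamma$ at $\bar w$ gives

$$x-\bar x=SD^{-1}a(x)+o(\|a(x)\|)\qquad\text{as }w(x)\to\bar w.\tag{9}$$

Hence $\|x^j-\bar x\|\le c_2\|a^j\|$ for large $j$, with $c_2:=\|D^{-1}\|+1$.

Since $L\bar x-v=\bar w-\bar x\in\partial U(\bar x)$, we have $\delta_j:=\psi(x^j)-\psi(\bar x)\le\frac L2\|x^j-\bar x\|^2$. With $c_3:=\max\{2c_1,Lc_2^2/2\}$, inequality (8) gives, for large $j$,

$$c_1\|a^j\|^2\le\delta_j-\delta_{j+1}\le\delta_j\le c_3\|a^j\|^2.$$

Put $\tau:=\sqrt{1-c_1/c_3}$ and $c_4:=\sqrt{c_3/c_1}$. It follows that

$$\|a^i\|\le c_4\tau^{i-j}\|a^j\|\qquad\text{for all large }j\text{ and all }i\ge j.\tag{10}$$

These constants depend on the draws only through $v$ and $\bar w$.

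**Unstable limits.** Almost surely $a^j\ne0$ for all $j$. Indeed, $a$ has finitely many zeros in $\mathbb B_R$. If $a^j\neq0$, each of the countably many trial points has a density given the past.

Fix $\bar w\in\Gamma^{-1}(v)$ for which $D$ has a negative eigenvalue, with unit eigenvector $e$. Then $SD^{-1}e=-\omega e$ for some $\omega\ge0$. Choose $J\ge1$ with $c_2c_4\tau^J<\underline\gamma/8$. Let $e^j:=e$ if $\langle e,a^j\rangle\le0$ and $e^j:=-e$ otherwise, and define the event

$$E_j:=\{\langle e^j,\xi^i\rangle\ge\tfrac14\ \text{ for all }j\le i<j+J\}.$$

Given $\xi^0,\dots,\xi^{j-1}$, its probability is a positive constant. So almost surely infinitely many of $E_0,E_J,E_{2J},\dots$ occur.

Suppose that $w^i\to\bar w$ and that $E_j$ occurs for a large $j$. Put

$$\vartheta:=\underline\gamma\|a^j\|/16>0,\qquad h_i:=\langle e^j,x^i-\bar x\rangle,\qquad\pi_i:=-\langle e^j,a^i\rangle.$$

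By (9) and (10), $|h_i-\omega\pi_i|\le\vartheta$ for all $i\ge j$. For $j\le i<j+J$ we also have

$$h_{i+1}\ge h_i+\gamma_i\big(\pi_i+\tfrac14\|a^i\|\big).$$

Since $\pi_j\ge0$, we get $h_j\ge-\vartheta$ and then $h_{j+1}\ge3\vartheta$. Whenever $h_i\ge3\vartheta$ in this range, we have $\omega\pi_i\ge2\vartheta$, so $\pi_i>0$ and $h_{i+1}\ge h_i$. Therefore $h_{j+J}\ge3\vartheta$. This contradicts $h_{j+J}\le c_2c_4\tau^J\|a^j\|<2\vartheta$.

Convergence to this $\bar w$ thus has probability zero. As $\Gamma^{-1}(v)$ is finite, almost surely $D\succ0$ at the limit.

**Conclusion.** If $D\succ0$, then $S$ is nonsingular and $\bar x$ is an Alexandrov point. In particular $U$ is differentiable at $\bar x$, so $w(x)\to\bar w$ and $a(x)\to0$ as $x\to\bar x$. Now (9) gives $a(x)=DS^{-1}(x-\bar x)+o(\|x-\bar x\|)$. Integrating the subgradients of $U$ along segments identifies the Hessian of $\psi$ as $DS^{-1}\succ0$. ∎

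### 4.3 Termination Criteria

We first show that the test is eventually passed, and then that it can be trusted.

> **Proposition 4.2.** For any data, Algorithm 4.1 terminates almost surely.

*Proof.* Condition on $v$ and $\{\xi^j\}$ such that the conclusion of Lemma 4.1 holds. Put $\rho:=1/t$, which is of order $1/j$. By linear convergence, $\mathbb B_\rho(x^j)\subset\mathbb B_{2\rho}(\bar x)$ for large $j$. Hence $\|G(\hat x)\|\le\|a(\hat x)\|+3\varepsilon/8\le\varepsilon$ for large $j$.

The Hessian $A$ of $p$ at $\bar x$ satisfies $A\succeq-\nabla^2r(\bar x)\succeq-\frac\varepsilon4I$. Since $G=\nabla p$ almost everywhere and $s\le\rho$, facts (F4) and (F1) give

$$\mathbb E\|(H-A)b_i\|\le\frac{|D(\nabla p-A\,\cdot)|(\mathbb B_{4\rho}(\bar x))}{\operatorname{vol}\mathbb B_\rho}\to0 .$$

By Markov's inequality, the probability that test $j$ fails tends to zero. So the probability that all tests fail is zero. ∎

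The next lemma says that, at a random point and a random scale, $n+1$ gradients are likely to give a lower bound on an entire sphere. The estimate is uniform over the function, which matters because the subproblem changes with $k$. Below, $c_n$ denotes constants that depend only on $n$.

> **Lemma 4.3.** Let $P\colon\mathbb B_2\to\mathbb R$ and a Borel map $Q\colon\mathbb B_2\to\mathbb B_1$ satisfy
> $$P(x')\le P(x)+\langle Q(x),x'-x\rangle+\tfrac12\|x'-x\|^2\qquad(x,x'\in\mathbb B_2).$$
> Draw $x\in\mathbb B_1$ and $\ell\in\{1,\dots,N\}$. Put $s:=2^{-\ell}$, and let $H$ have columns $(Q(x+sb_i)-Q(x))/s$. Then, for all $\eta\in(0,1]$ and $M\ge4$, the statement
> $$P(x+se)\ge P(x)+s\langle Q(x),e\rangle+\tfrac{s^2}2\langle He,e\rangle-\eta s^2\quad\text{for all unit vectors }e\tag{11}$$
> fails with probability at most $c_n\big(1/M+(M/\eta)^{n+2}/N\big)$.

*Proof.* **A smooth minorant.** Let $h(d):=\frac12\|d\|^2$ for $\|d\|\le4$ and $h(d):=4\|d\|-8$ otherwise. The formula $\inf_{x\in\mathbb B_2}\{P(x)+\langle Q(x),\cdot-x\rangle+h(\cdot-x)\}$ extends $P$ to a $5$-Lipschitz, $1$-semiconcave function on $\mathbb R^n$. Define

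$$W(x):=\inf\Big\{\sum_i\lambda_i\big[P(x+d_i)+\tfrac M2\|d_i\|^2\big]\ :\ \lambda_i\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_id_i=0\Big\},$$

where the sums are finite. Then $W$ is finite, $W\le P$, and $W$ is $5$-Lipschitz and $1$-semiconcave. Also, $W+\frac M2\|\cdot\|^2$ is the convex hull of $P+\frac M2\|\cdot\|^2$. Being both semiconcave and semiconvex, $W$ has a Lipschitz gradient, with $-MI\preceq\nabla^2W\preceq I$ almost everywhere.

**The contact set.** Let $T:=\{W=P\}$ and $\Lambda:=\mathrm{Id}+\nabla W/M$. The map $\Lambda$ is $(1+1/M)$-Lipschitz and moves points by at most $5/M$.

For any $w$, the function $P+\frac M2\|\cdot-w\|^2$ has a minimizer $x$. This point also minimizes the convex hull $W+\frac M2\|\cdot-w\|^2$, with the same value. So $x\in T$ and $\Lambda(x)=w$. Consequently $\Lambda(T\cap\mathbb B_2)\supset\mathbb B_{2-5/M}$, and

$$\frac{\operatorname{vol}(T\cap\mathbb B_2)}{\operatorname{vol}\mathbb B_2}\ge\Big(\frac{1-5/(2M)}{1+1/M}\Big)^n\ge1-\frac{4n}M .$$

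Each of the points $x,x+sb_1,\dots,x+sb_n$ lies in $\mathbb B_{3/2}$ and has density at most $1/\operatorname{vol}\mathbb B_1$. So all of them belong to $T$, except with probability at most $c_n/M$. At these contact points $\nabla W=Q$, because the quadratic in the hypothesis touches $W$ from above.

**The remainder at a random scale.** For $\|e\|\le1$, put

$$\mathcal R_s(x,e):=W(x+se)-W(x)-s\langle\nabla W(x),e\rangle-\tfrac s2\sum_ie_i\langle\nabla W(x+sb_i)-\nabla W(x),e\rangle .$$

Let $\chi$ be a fixed smooth cutoff, equal to $1$ on $\mathbb B_2$ and supported in $\mathbb B_3$. For $x\in\mathbb B_1$, the remainder is unchanged if $W$ is replaced by $\widetilde W:=\chi\,(W-W(0))$. Moreover $\|\nabla^2\widetilde W\|_{L^2}\le c_nM$.

For fixed $e$, the remainder of $\widetilde W$ is obtained from $\widetilde W$ by the Fourier multiplier $\xi\mapsto\mathfrak m(s\xi)$, where

$$\mathfrak m(\zeta):=\exp(\mathrm i\langle\zeta,e\rangle)-1-\mathrm i\langle\zeta,e\rangle-\tfrac{\mathrm i}2\langle\zeta,e\rangle\sum_ie_i\big(\exp(\mathrm i\zeta_i)-1\big).$$

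The Taylor terms of order at most two cancel, and $\mathfrak m$ grows at most linearly. So $|\mathfrak m(\zeta)|\le c_n\min\{\|\zeta\|^3,\|\zeta\|\}$. Summing over dyadic $s$, we find for $\xi\ne0$

$$\sum_ss^{-4}|\mathfrak m(s\xi)|^2\le c_n\|\xi\|^4\sum_s\min\{\|s\xi\|^2,\|s\xi\|^{-2}\}\le c_n\|\xi\|^4 .$$

Plancherel's theorem now gives, for each unit vector $e$,

$$\mathbb E\big[s^{-4}\mathcal R_s(x,e)^2\big]\le\frac{c_n}N\|\nabla^2\widetilde W\|_{L^2}^2\le\frac{c_nM^2}N.\tag{12}$$

**All directions at once.** The map $e\mapsto s^{-2}\mathcal R_s(x,e)$ is $(1+\sqrt n)M$-Lipschitz on $\mathbb B_1$. Take a net of the unit sphere with mesh $\eta/(2(1+\sqrt n)M)$ and at most $c_n(M/\eta)^n$ points. Apply (12) and Chebyshev's inequality at level $\eta/2$ to each net point. Then $|\mathcal R_s(x,e)|\le\eta s^2$ on the whole sphere, except with probability at most $c_n(M/\eta)^{n+2}/N$.

Outside the two exceptional events, $W(x)=P(x)$ and $\nabla W=Q$ at the $n+1$ sample points. Since $P(x+se)\ge W(x+se)$, statement (11) follows. ∎

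> **Theorem 4.4.** Use Algorithm 4.1 at Step 2 of Algorithm 3.1. With probability one, every call terminates and, for every $R>0$, the pair $(x^k,z^k)$ is $\varepsilon_k$-$\Upsilon$-minimal for all but finitely many $k$ with $\|x^k\|\le R$.

*Proof.* Termination follows from Proposition 4.2 by conditioning on the past.

Fix $R\in\mathbb N$ and put $C:=C_{R+3}$. Condition on the past at inner iteration $j$ of call $k$. Suppose this iteration is reached with its iterate $x^{k,j}$ in $\mathbb B_{R+1}$, as it must be if it returns a point of $\mathbb B_R$. Since $t\ge1/\mu_k$, Lemma 3.1 shows that

$$P(\zeta):=p(x^{k,j}+\zeta/t)/C,\qquad Q(\zeta):=G(x^{k,j}+\zeta/t)/(Ct)$$

satisfy the hypotheses of Lemma 4.3. Apply it with $\eta=1/(Ct^3)$, $M=4t^3$ and $N=t^{6n+15}$. In the variables of Algorithm 4.1, statement (11) reads

$$p(\hat x+se)\ge p(\hat x)+s\langle G(\hat x),e\rangle+\tfrac{s^2}2\langle He,e\rangle-\tfrac{s^2}t\quad\text{for all unit vectors }e.\tag{13}$$

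It fails with conditional probability at most $C't^{-3}\le C'(k+j+1)^{-3}$, where $C'$ depends only on $n$ and $C$. These bounds are summable over $(k,j)$. By the Borel–Cantelli lemma, almost surely (13) fails at only finitely many such iterations.

If (13) holds and the test is passed, then $\langle He,e\rangle\ge-\varepsilon_k$ and $s\le1/t\le\varepsilon_k$, which gives (5). Intersecting the events over $R\in\mathbb N$ completes the proof. ∎

## 5 Examples and Comparison

### 5.1 Problem with a Rank Penalty

Let $A=\operatorname{diag}(a_1,\dots,a_q)$ with $a_1>\dots>a_q>0$. Over $q\times q$ matrices, take $f(x)=\frac12\|x-A\|_F^2$, $c=\mathrm{Id}$ and $g=\operatorname{rank}$. The critical points of $f$ on the fixed-rank manifolds are the $2^q$ matrices $A_I$ that retain the diagonal entries indexed by a set $I$.

Each $A_I$ is KKT-stationary. For small $\mu$, singular value thresholding gives $\mathbf O_\mu(A_I,A-A_I)=\{A_I\}$ and $G(A_I)=0$. So the constant sequence $x^k=A_I$, with $\hat y^k=A-A_I$, is a run that satisfies the hypotheses of [11, Theorem 3.6].

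Suppose $j\in I$, $i\notin I$ and $i<j$. Rotating both $j$-th singular vectors of $A_I$ towards $b_i$ by an angle $\vartheta$ preserves the rank and changes the cost by $-a_j(a_i-a_j)\sin^2\vartheta$. Corollary 3.6 therefore excludes $A_I$. With Algorithm 4.1, almost surely every accumulation point is one of the $q+1$ leading truncations of $A$, which are exactly the local minimizers.

### 5.2 Failure without Attentiveness or Truncatability

Take $f(x)=-x_1$, $c(x)=(x_1^2,x_1,x_2)$ and $Y=\{0\}$. Let

$$g(z):=\begin{cases}\sin z_3&\text{if }z_1=z_2=0,\\ 1+z_3^2&\text{if }z_1=0,\ z_2\ne0,\\ \infty&\text{if }z_1\ne0.\end{cases}$$

Both assumptions hold. For small $\mu$, near the point $x(\mu):=((\mu/2)^{1/3},0)$ the quantity $x_1^2/(2\mu)$ is large. The proximal point then has $z_2\neq0$, and

$$\mathcal L_\mu(x,0)=-x_1+\frac{x_1^4}{2\mu}+1+\frac{x_2^2}{1+2\mu}.$$

Thus $x(\mu)$ is a strict local minimizer of the subproblem, and its pair is $\varepsilon$-$\Upsilon$-minimal for every $\varepsilon>0$. For small $\mu_0$, the run $x^k=x(\mu_k)$ has $V^k=(\mu_k/2)^{2/3}$. Step 4 forces $\mu_k\to0$, so $x^k$ tends to the feasible point $0$.

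However, $z\xrightarrow{g}0$ forces $z_2=0$ eventually, and then every $y\in\partial g(z)$ has $y_3=\cos z_3\to1$. This contradicts the second component of (1), so the origin is not AKKT-stationary. Attentive convergence therefore cannot be discarded from [11, Theorem 3.6] for all $g$, even when the subproblems are solved to strict local minimality.

## 6 Concluding Remarks

With its original oracles and a randomized subsolver, the implicit AL method attains second-order asymptotic stationarity for arbitrary prox-bounded lsc functions $g$. Attentive convergence is unnecessary for the usual discontinuous penalties, although it cannot be dropped from the outer analysis in general.

The result has limits. We need locally Lipschitz derivatives, and we do not prove that outer accumulation points exist or are feasible. Asymptotic minimality is weaker than local minimality, as $x^3$ at the origin shows. No bound on the number of inner iterations is given. Finally, the difference steps in Algorithm 4.1 are extremely small, because they must work for every $g$, so the guarantee is one of exact arithmetic. It remains open which classes of $g$ allow steps of practical size.
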